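# An exact law behind the activity bias in symmetric and antisymmetric Boolean threshold networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy threshold networks of $\{0,1\}$ units with unbiased couplings have been observed to favour the active state when interactions are symmetric, and the inactive state when they are antisymmetric. We ask whether an exact law lies behind this observation. For parallel updates with thermal noise we find such a law, and it concerns the log-odds of activation. In every finite network of either symmetry, with zero thresholds and couplings that sum to zero, the total mean log-odds is proportional to a relative entropy, with a sign fixed by the symmetry. In the antisymmetric case it also bounds the heterogeneity of the node activation probabilities. We then turn to the probabilities themselves, averaged over independent coupling signs. We prove the expected bias at every positive noise level for symmetric interactions on bipartite graphs, and for both symmetries on a family of dilute $\pm J$ networks containing the one in which the effect was found. In general, however, the rule fails for probabilities. Using couplings of unequal magnitudes, we construct a symmetric network biased towards inactivity and an antisymmetric tree biased towards activity.

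## 1. Introduction

Networks of two-state units are a standard description of gene regulation and of neural activity [1, 2]. For noisy threshold units with symmetric interactions, the stationary state is an explicit Gibbs measure [3]. Without that symmetry it is usually unknown, and it is studied by simulation or by approximate closures of the dynamic cavity equations [4].

With these tools, Torrisi, Kühn and Annibale [5] discovered an effect that has no counterpart for Ising spins in zero field. They considered sparse networks of $\{0,1\}$ units with bi-directional links, zero thresholds and couplings of random sign. The mean activation was above $1/2$ for symmetric couplings and below $1/2$ for antisymmetric ones. They derived this for isolated pairs of nodes, or dimers, and suggested that it extends to generic unbiased networks.

Further evidence on the symmetric side comes from random quadratic binary optimisation, where numerical ground states have about $62\%$ of their sites occupied [6]. Symmetric sparse networks can also be treated by the equilibrium cavity method [7]. On the antisymmetric side, the exact results known to us concern spins in zero field. Their noiseless dynamics has period four [8], and their noisy dynamics is solvable because it satisfies the weak balance condition of [9]. A Boolean network is equivalent to a spin system in a field that depends on the couplings, and this field destroys the solvability.

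Here we ask whether the bias reflects a law obeyed by every individual network. We show that it does, provided that the bias is measured by the log-odds of activation. The proof compares the stationary process with a transformed copy of itself, as is usual in the theory of entropy production [10]. For symmetric couplings the transformation is spin reversal, and the resulting identity is an instance of an equilibrium relation discussed by Gaspard [11]. The new case is the antisymmetric one. Ordinary time reversal there produces lagged correlations [12]. We use a transformation of order four, for which all correlations cancel.

It is then natural to ask whether the law passes from log-odds to probabilities. We prove that it does for the fat-tailed networks with bi-directional links simulated in [5]. We also prove that, for both symmetries, it can fail when coupling magnitudes are unequal.

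Sec. 2 contains the exact law, and Sec. 3 the positive results on activation probabilities. The two counterexamples are constructed in Secs. 4 and 5, and Sec. 6 discusses what remains open. Two appendices justify limits used in Sec. 5.

## 2. Derivation of an exact law for the mean local field

Consider $N$ nodes with states $n_i\in\{0,1\}$, thresholds $\vartheta_i$ and local fields $h_i(n)=\sum_jJ_{ij}n_j$, where $J_{ii}=0$. Nodes are updated independently and in parallel. Node $i$ becomes active with probability $\Phi(\lambda_i(n))$, where

$$\Phi(x)=\frac1{1+e^{-x}},\qquad \lambda_i(n)=\beta\,(h_i(n)-\vartheta_i),\qquad 0<\beta<\infty .$$

This is the thermal noise model of [5], and $\lambda_i$ is the log-odds of activation at the next step. The transition matrix is

$$W(n'|n)=\frac{e^{\,n'\cdot\lambda(n)}}{Z(n)},\qquad Z(n)=\prod_i\big(1+e^{\lambda_i(n)}\big).\tag{1}$$

Let $\pi$ be its stationary law, and let $\mu(n,n')=\pi(n)W(n'|n)$ be the law of two consecutive states. We write $P_i$ for the stationary activation probability of node $i$, $\langle h_i\rangle$ for its mean field, and

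$$\langle P\rangle=\frac1N\sum_iP_i,\qquad m_i=2P_i-1,\qquad \theta_i=\frac12\sum_jJ_{ij}-\vartheta_i .$$

Throughout, $J_{ji}=\varepsilon J_{ij}$, with $\varepsilon=1$ (symmetric) or $\varepsilon=-1$ (antisymmetric). For $(n,n')$ drawn from $\mu$, let $\mu_+$ be the law of $(\mathbf 1-n,\mathbf 1-n')$ and let $\mu_-$ be the law of $(\mathbf 1-n',n)$. With $D$ denoting relative entropy, put

$$\mathcal D=\tfrac12D(\mu\|\mu_+)\quad\text{if }\varepsilon=1,\qquad\quad \mathcal D=D(\mu\|\mu_-)\quad\text{if }\varepsilon=-1 .$$

**Theorem 1.** *For every symmetric or antisymmetric $J$ and all thresholds, $\beta\,\theta\cdot m=\mathcal D$, and $\mathcal D>0$ unless $\theta=0$. In particular, at zero thresholds,*

$$\beta\sum_i\langle h_i\rangle=\frac\beta2\sum_{i,j}J_{ij}+\varepsilon\,\mathcal D.\tag{2}$$

*In the antisymmetric case, for all thresholds,*

$$\mathcal D\ \ge\ 2\sum_im_i\operatorname{artanh}m_i .\tag{3}$$

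*Proof.* For symmetric $J$, detailed balance gives [3]

$$\mu(n,n')\propto\exp\beta\big[n'\cdot Jn-\vartheta\cdot(n+n')\big].\tag{4}$$

Hence $\ln(\mu/\mu_+)=2\beta\,\theta\cdot(n+n'-\mathbf 1)$. This has mean $2\beta\,\theta\cdot m$, and it vanishes identically only if $\theta=0$.

For antisymmetric $J$ we have $\mu_-(n,n')=\pi(n')W(\mathbf 1-n|n')$. Put $b=J\mathbf 1$. Antisymmetry gives $n'\cdot Jn+n\cdot Jn'=0$, $\mathbf 1\cdot Jn'=-b\cdot n'$ and $b\cdot\mathbf 1=0$. Therefore

$$n'\cdot\lambda(n)-(\mathbf 1-n)\cdot\lambda(n')=\beta\big[(b-\vartheta)\cdot n'+\vartheta\cdot(\mathbf 1-n)\big].$$

With $F(n)=\ln[\pi(n)/Z(n)]-\beta\vartheta\cdot n$, Eq. (1) now yields

$$\ln\frac{\mu(n,n')}{\mu_-(n,n')}=F(n)-F(n')+\beta\,\theta\cdot(2n'-\mathbf 1).\tag{5}$$

The unknown function $F$ drops out of the average by stationarity, so $\mathcal D=\beta\,\theta\cdot m$. If $\mathcal D=0$, then (5) vanishes identically, and taking $n=n'$ shows that $\theta=0$.

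For either symmetry, at zero thresholds, $\sum_i\langle h_i\rangle=\mathbf 1\cdot JP=\varepsilon\,\theta\cdot(\mathbf 1+m)$. This gives (2).

To prove (3), note that $n'$ has law $\pi$ under both $\mu$ and $\mu_-$. Given $n'$, the measure $\mu_-$ is a product in which $n_i=1$ with probability $1-\Phi(\lambda_i(n'))$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. We apply this for fixed $n'$ and then average over $n'$, using joint convexity of the binary relative entropy $d$. The result is

$$\mathcal D\ge\sum_id(P_i\,\|\,1-P_i)=2\sum_im_i\operatorname{artanh}m_i .\qquad\square$$

**Consequences.** All activation probabilities equal $1/2$ if and only if $\theta=0$. For an antisymmetric network with zero thresholds, (2) and (3) give

$$\frac\beta N\sum_i\langle h_i\rangle\ \le\ -\frac8N\sum_i\Big(P_i-\frac12\Big)^2.\tag{6}$$

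Thus any heterogeneity of the node activations forces a negative bias of the log-odds, on every graph and at every noise level. For arbitrary thresholds, (3) also gives $\|m\|_2\le\frac\beta2\|\theta\|_2$. In this norm, antisymmetric couplings cannot raise the response to a field above the linear response of uncoupled units.

## 3. Bias of the node activation probabilities

From now on all thresholds vanish. We fix a finite graph and a positive magnitude for each link, and give the links independent uniform signs, subject to $J_{ji}=\varepsilon J_{ij}$. An overline denotes the average over the signs. The rule suggested in [5] is then $\varepsilon\big(\overline{\langle P\rangle}-\frac12\big)>0$.

### 3.1 Symmetric interactions on bipartite graphs

**Theorem 2.** *For symmetric couplings on a bipartite graph, with arbitrary magnitudes, every non-isolated node satisfies $\overline{P_i}>1/2$.*

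*Proof.* Let $U$ and $V$ be the two sides of the graph. By (4), the configurations $(n_U,n'_V)$ and $(n'_U,n_V)$ are independent samples of the lattice gas with weight $\exp(\beta\sum_{i<j}J_{ij}n_in_j)$. Hence

$$\frac{P_i}{1-P_i}=\big\langle e^{\beta h_i}\big\rangle^{(i)},$$

where the average is over the lattice gas with node $i$ removed. Reversing the signs of all links at $i$ leaves this cavity measure unchanged, and replaces $P_i$ by a probability $P_i'$ with odds $\langle e^{-\beta h_i}\rangle^{(i)}$. Since $h_i$ is not constant, the product of the two odds exceeds one by the Cauchy–Schwarz inequality. Equivalently, $P_i+P_i'>1$. The reversal preserves the law of the signs. $\square$

For the lattice gas itself, which is stationary under sequential updates, this argument works on every graph.

### 3.2 Antisymmetric $\pm J$ interactions

Suppose that all magnitudes equal $J$, and put $\tau=\tanh(\beta J/2)$. On a dimer each node satisfies $P_i=\frac12\pm\frac\tau2P_j$. As found in [5], the mean activation of a dimer is therefore

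$$\frac12+\frac{\varepsilon\tau^2}{8-2\varepsilon\tau^2}.\tag{7}$$

Theorem 1 lets us control all the other components at once. Let $f$ be the fraction of nodes that lie in dimers, and let $k_i^-$ be the number of negative inputs of node $i$. We claim that every antisymmetric $\pm J$ network satisfies

$$\langle P\rangle-\frac12\ \le\ \tau^2\Big[\frac1{4N}\sum_ik_i^-(k_i^--1)-\frac f{10}\Big].\tag{8}$$

Write $\tau_j=\tanh(j\beta J/2)$. For $j\ge0$, concavity gives $\tau_j\le j\tau$, and the addition formula gives $\tau_j+\tau-\tau_{j+1}=\tau\tau_j\tau_{j+1}\le j\tau^2$. Summing, we find $0\le j\tau-\tau_j\le\tau^2j(j-1)/2$. Since $h_i/J$ is an integer not smaller than $-k_i^-$, it follows that

$$P_i-\frac12\le\frac\tau{2J}\langle h_i\rangle+\frac{\tau^2}4k_i^-(k_i^--1).$$

Sum this over the nodes outside dimers. They form an antisymmetric network, so their total mean field is non-positive by (2). By (7), the dimers contribute at most $-\tau^2/10$ per node. This proves (8).

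### 3.3 Networks with fat-tailed degree distribution

**Theorem 3.** *Draw a graph from the configuration model, conditioned to be simple, with degree distribution $k^{-\gamma}-(k+1)^{-\gamma}$ for $k\ge1$, where $\gamma\ge3$. Let all magnitudes equal $J$, and fix $\beta$. With probability tending to one as $N\to\infty$,*

$$\overline{\langle P\rangle}\ge\tfrac12+0.079\,\tau^2\quad(\varepsilon=1),\qquad\quad\langle P\rangle\le\tfrac12-0.008\,\tau^2\quad(\varepsilon=-1).$$

*The second bound also holds for $\overline{\langle P\rangle}$. For $\gamma=4$, the value simulated in [5], the constants can be replaced by $0.10$ and $0.066$.*

*Proof.* The degree moments are $\mathbb Ek=\zeta(\gamma)$ and $\mathbb Ek(k-1)=2\sum_k(k-1)k^{-\gamma}$. The latter decreases with $\gamma$ and is less than $0.886$ at $\gamma=3$. The neighbourhood of a uniform node converges to a branching process [13], whose mean offspring number beyond the root is $\mathbb Ek(k-1)/\mathbb Ek<1$. Hence all but $o(N)$ nodes lie in tree components. Moreover, in probability,

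$$f\to\frac{(1-2^{-\gamma})^2}{\zeta(\gamma)},\qquad\frac1{4N}\sum_ik_i^-(k_i^--1)\to\frac{\mathbb Ek(k-1)}{16},$$

and the second limit also holds after averaging over signs. The first limit increases with $\gamma$. At $\gamma=3$ the two limits are $0.6369\ldots$ and $0.0553\ldots$, and at $\gamma=4$ they are $0.8120\ldots$ and $0.0149\ldots$

The antisymmetric bounds now follow from (8). In the symmetric case, Theorem 2 and (7) give $\overline{\langle P\rangle}\ge\frac12+f\tau^2/8-o(1)$. $\square$

## 4. Reversal of the bias for symmetric interactions

Bipartiteness cannot be dropped from Theorem 2, even after averaging over nodes.

**Theorem 4.** *For every $\beta$ there are a finite graph and link magnitudes for which symmetric couplings give $\overline{\langle P\rangle}<1/2$.*

By rescaling the couplings we may take $\beta=1$. The network consists of a core of eight nodes, $1,2,3,4,a,b,c,d$, and $K$ further nodes that we call probes. We will show that the total bias of the probes is negative and of order $\sqrt K$, so that it outweighs the core.

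**The probes.** Each probe is linked to $a,b,c$, with magnitudes $w_a,w_b,w_c$ and its own signs $s_a,s_b,s_c$. For $X\subseteq\{a,b,c\}$ put

$$h(X)=\sum_{v\in X}s_vw_v,\qquad\phi(X)=\overline{\ln(1+e^{h(X)})}.$$

The *type* of a pair $(n,n')$ of core states is the unordered pair $\omega=\{X,X'\}$ of their active subsets of $\{a,b,c\}$. Define

$$e(\omega)=\ln(1+e^{h(X)})+\ln(1+e^{h(X')}),\qquad g(\omega)=\tfrac12\big[\Phi(h(X))+\Phi(h(X'))-1\big].$$

Summing a probe out of (4) produces a factor $e^{e(\omega)}$. The bias $P-\frac12$ of that probe is the $\mu$-average of $g(\omega)$.

We will use the two types $\omega_1=\{ac,bc\}$ and $\omega_2=\{c,ab\}$. Under $s\mapsto-s$ the function $g$ is odd, and the odd part of $e(\omega_1)-e(\omega_2)$ is $s_cw_c/2$. Therefore

$$\Gamma:=\operatorname{Cov}\big(g(\omega_1)-g(\omega_2),\,e(\omega_1)-e(\omega_2)\big)=\frac{w_c}4\,\overline{s_c\big[\Phi(h(ac))+\Phi(h(bc))-\Phi(h(c))\big]}.$$

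As $w_a,w_b\to\infty$, this tends to $-\frac18w_c\tanh(w_c/2)$. Thus $\Gamma<0$ on a non-empty open set of magnitudes.

The eight analytic functions $\phi(X)=\overline{\ln2\cosh(h(X)/2)}$ of $w$ are linearly independent. Indeed, $\prod_{v\in X}\partial_{w_v}^2$ annihilates $\phi(X')$ unless $X\subseteq X'$. Applied to $\phi(X)$ at $w=0$, it gives $\ln2,\frac14,-\frac18,\frac14$ for $|X|=0,1,2,3$. We can therefore fix $w$ so that $\Gamma<0$ and the eight numbers $\phi(X)$ are rationally independent.

**The core.** The core couplings will be $K$ times a fixed matrix $J$. Define the score of a pair of core states by $n'\cdot Jn+\phi(X)+\phi(X')$, and call a type *optimal* if some pair of that type maximises the score.

**Lemma 1.** *There is a matrix $J$ whose optimal types are exactly $\omega_1$ and $\omega_2$, and for which any change of link signs leaves either a single optimal type or exactly these two.*

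*Proof.* Put $J_{13}=J_{14}=J_{23}=J_{24}=A>0$ and $J_{12}=J_{34}=-9A$. If a negative link contributes, these six links have negative total score. Otherwise, let $l,l'$ count the active nodes of $\{1,2\}$ in $n,n'$, and let $r,r'$ do the same for $\{3,4\}$. Then $l+l'\le2$ and $r+r'\le2$, and the six links contribute $A(lr'+l'r)\le4A$. Equality requires that, on these four nodes, $n=\{1,2\}$ and $n'=\{3,4\}$, up to exchanging $n$ and $n'$. For large $A$ all maximisers have this form.

For $v\in\{a,b,c,d\}$, links to nodes $3$ and $1$ now contribute $J_{v3}n_v+J_{v1}n'_v$. They thus provide arbitrary fields on the remaining eight variables. We use large fields to fix $n_c=n'_b=1$ and $n_b=n'_d=0$. We set $J_{ac}=J_{ad}=2C$ and $J_{cd}=-2C$, and choose the other four fields so that, up to a constant,

$$n'\cdot Jn=-C\big[(n_a-n'_c)^2+(n'_c+n_d-1)^2+(n_d-n'_a)^2\big]+\Delta\,n_d,\qquad\Delta=\overline{e(\omega_1)}-\overline{e(\omega_2)}\neq0.$$

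Take $C$ large, then the fixing fields larger, then $A$ larger still. Up to exchange there are exactly two maximisers. One has $n_d=0$ and type $\omega_1$, and the other has $n_d=1$ and type $\omega_2$.

These two pairs have equal scores on a hyperplane $H=\{\ell(J)+\Delta=0\}$, where $\ell$ is a non-zero integer linear form in the couplings. They remain the only maximisers when $J$ moves slightly within $H$. After any sign change, the score difference between pairs of types $\omega$ and $\tilde\omega$ has the form $\ell'(J)+\overline{e(\omega)}-\overline{e(\tilde\omega)}$, with $\ell'$ an integer form. There are finitely many such functions. Choose a nearby $J\in H$ at which none of them vanishes unless it vanishes on all of $H$.

A tie then implies $\overline{e(\omega)}-\overline{e(\tilde\omega)}=\kappa\Delta$ with $\kappa$ rational. By rational independence, either $\kappa=0$ and $\omega=\tilde\omega$, or $\{\omega,\tilde\omega\}=\{\omega_1,\omega_2\}$. $\square$

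*Proof of Theorem 4.* Give the core links the magnitudes $K|J_{uv}|$, and condition on their signs. Summing over the probes $j$, define

$$E(\omega)=K^{-1/2}\sum_j\big(e_j(\omega)-\overline{e(\omega)}\big),\qquad G(\omega)=K^{-1/2}\sum_jg_j(\omega).$$

These variables have bounded second moments and a centred joint Gaussian limit. A pair of core states has weight proportional to $\exp\big(K\cdot\text{score}+\sqrt K\,E(\omega)\big)$, and the total bias of the probes is $\sqrt K\sum_\omega\mu(\omega)G(\omega)$.

If there is one optimal type, $\mu$ concentrates on it, and the mean total bias is $o(\sqrt K)$. Otherwise $\mu$ concentrates on whichever of $\omega_1,\omega_2$ has the larger $E$. The mean total bias is then

$$\sqrt K\;\overline{\big(G(\omega_1)-G(\omega_2)\big)\,1\{E(\omega_1)>E(\omega_2)\}}+o(\sqrt K)=\frac{\Gamma\sqrt K}{\sqrt{2\pi\operatorname{Var}(e(\omega_1)-e(\omega_2))}}+o(\sqrt K).$$

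The second case has a positive probability that does not depend on $K$. Since $\Gamma<0$ and the core contributes at most $4$, the theorem follows for large $K$. $\square$

## 5. Reversal of the bias on antisymmetric trees

For antisymmetric couplings the rule can fail even on a tree.

**Theorem 5.** *For every $\beta$ there are a finite tree and link magnitudes for which antisymmetric couplings give $\overline{\langle P\rangle}>1/2$.*

We first show that it is enough to find a node whose mean activation *decreases* when it is allowed to fire twice in succession. We then construct such a node.

### 5.1 The dynamics at zero noise

At $\beta=\infty$ a node follows the sign of its field. If the field is zero, then $n_i(t)$ equals an independent fair coin $\xi_i(t)\in\{0,1\}$. We say that $j$ *excites* $i$ if $J_{ij}>0$, in which case $i$ *inhibits* $j$.

On an antisymmetric tree with $N$ nodes, $N$ consecutive steps in which all ties are resolved to $0$ lead to the inactive state. Indeed, a node still active at the end could be traced back along a walk of $N$ excitatory links. By antisymmetry the walk never reverses a link, which is impossible on a tree.

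The stationary law is therefore unique, and the stationary process is a function of the past coins. By uniqueness, this law is the limit of the stationary laws as $\beta\to\infty$. Since couplings can be rescaled, it suffices to prove Theorem 5 at zero noise.

We also need a modified dynamics on a tree $B$ with root $o$. It has parameters $x>0$, $p\in\{0,1\}$ and $q\in[0,1)$, and it differs only at the root. Let $y=h_o(n(t))$.

- If $n_o(t-1)=0$, then $n_o(t+1)=1\{y>0\}$, except that for $y=0$ the root is activated with probability $q$.
- If $n_o(t-1)=1$, then $n_o(t+1)=1\{y>x\}$, except that for $y=x$ we set $n_o(t+1)=p$.

The same argument shows that this chain has a unique stationary law. Let $R(p,q)$ be the activation probability of its root.

### 5.2 Amplification by leaves

**Lemma 2.** *If $\overline{R(1,\frac12)}<\overline{R(0,\frac12)}$ for some $B$ and $x$, then Theorem 5 holds.*

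*Proof.* We attach leaves to $o$ and run the ordinary zero-noise dynamics. Choose $\eta>0$ smaller than all non-zero values of $|y|$ and $|y-x|$, over all signs and states of $B$. Attach $r$ pairs of leaves, the two links of pair $i$ having magnitude $\eta_i=\eta3^{-i}$. Attach also $K$ probe leaves with links of magnitude $2x'/K$, where $x'=x-\sum_i\eta_i$.

Let $s_j$ be the sign of $J_{oj}$ for probe $j$, and put $Z_K=K^{-1/2}\sum_js_j$. A leaf follows its coin when the root was inactive. When the root was active, the leaf is active exactly if it inhibits the root. Hence $P_j=\frac12-\frac12s_jP_o$, and

$$\sum_{\text{probes}}\Big(\overline{P_j}-\frac12\Big)=-\frac{\sqrt K}2\;\overline{Z_KP_o}.\tag{9}$$

Let $k_i\in\{0,1,2\}$ be the number of leaves of pair $i$ that inhibit the root. The total field on the root at time $t$ is

$$y-x-\sum_i\eta_i(k_i-1)+\frac{x'Z_K}{\sqrt K}\qquad\text{if }n_o(t-1)=1,$$

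$$y+A+\frac{x'(Z_K+Z_K')}{\sqrt K}\qquad\text{if }n_o(t-1)=0.$$

Here $A$ is the field of the pairs when they follow their coins, and $Z'_K=K^{-1/2}\sum_js_j(2\xi_j(t)-1)$ is asymptotically standard normal. A sum $\sum_{i\le r}c_i\eta_i$ with integers $|c_i|\le2$ has modulus below $\eta$, and it vanishes only if all $c_i$ do. Given the signs, $\alpha=\operatorname{Prob}(A=0)$ is therefore a product of factors equal to $\frac12$ if $k_i=1$ and $\frac14$ otherwise. In particular $\overline\alpha=(3/8)^r$.

Fix the signs of $B$ and of the pairs, and let $Z_K\to z\ne0$. The transition probabilities on $B$ converge to those of the modified dynamics, with

$$q(z)=\operatorname{Prob}(A>0)+\alpha\Psi(z),$$

where $\Psi$ is the normal distribution function. If all $k_i=1$, an event of probability $2^{-r}$, then $p(z)=1\{z>0\}$. Otherwise $p$ does not depend on $z$. Uniqueness of the limiting stationary law gives $P_o\to R(p(z),q(z))$. By the central limit theorem and $\overline{Z_K^2}=1$, the average $\overline{Z_KP_o}$ converges to the mean of $Z\,R(p(Z),q(Z))$, with $Z$ standard normal.

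Each of the finitely many functions $R(p,\cdot)$ is rational and bounded on $[0,1)$, and hence Lipschitz. Replacing $q(Z)$ by $q(0)$ thus changes the mean by $O((3/8)^r)$, with a constant depending only on $B$ and $x$. After this replacement only the case in which all $k_i=1$ contributes, and there $q(0)=\frac12$ because $A$ is symmetric. We obtain

$$\lim_{K\to\infty}\overline{Z_KP_o}=\frac{2^{-r}}{\sqrt{2\pi}}\Big[\overline{R(1,\tfrac12)}-\overline{R(0,\tfrac12)}\Big]+O\big((3/8)^r\big).$$

This is negative for large $r$. For such an $r$, the sum (9) tends to $+\infty$, while the number of other nodes is fixed. $\square$

### 5.3 Inputs with a prescribed time course

The root of $B$ will receive input from many subtrees that are almost insensitive to it. A *source* of height $m\in\{1,2,3\}$ is a complete $M$-ary tree of that height, whose top node is linked to $o$. We choose magnitudes from the top down. At each internal node, the link to child $i$ is made stronger than the links to the later children and to the parent taken together. A node with an active child then follows the sign of the coupling from its first active child.

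**Ideal sources.** We compute first with $M=\infty$. Appendix A justifies this limit. In the rest of this section, probabilities include the average over signs.

An ideal node of height one obeys

$$n(t)=\big(1-n(t-2)\big)\,\chi(t),\tag{10}$$

where $\chi(t)$ indicates that the first leaf whose coin equals $1$ at time $t-1$ is excitatory. Given the signs, the $\chi(t)$ are independent with mean $Q=\sum_i2^{-i}1\{\text{leaf }i\text{ is excitatory}\}$, and $Q$ is uniform on $[0,1]$. An ideal node of greater height follows the sign of the coupling from its first active child.

For the top node of an ideal source, define

$$\sigma_s^{(m)}=\operatorname{Prob}\big(n(t+2s)=1\mid n(t)=1\big).$$

By stationarity this is even in $s$. Solving the two-state chain (10) gives

$$\sigma^{(1)}_s=\frac1{1-\ln2}\int_0^1\frac{Q\,\big(Q+(-Q)^s\big)}{(1+Q)^2}\,dQ,\qquad s\ge0.$$

The odd terms increase strictly and the even terms decrease strictly, to a common limit. In particular,

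$$\sigma_1^{(1)}=0,\qquad\sigma_2^{(1)}=\frac{\ln2-\frac12}{1-\ln2}<\frac23,\qquad\sigma_3^{(1)}=\frac{2\ln2-\frac43}{1-\ln2}<\frac15.$$

The numbers $z_s=1/(1-\sigma_s^{(1)})$ therefore satisfy

$$z_0=\infty,\qquad1=z_1<z_3<\tfrac54,\qquad z_3<z_5\le z_s\le z_2<3\quad(s=2\text{ or }s\ge4).\tag{11}$$

At height $m+1$, consider the first child that is active at either of two times $2s$ apart. It is active at both with probability $\sigma_s^{(m)}/(2-\sigma_s^{(m)})$. In that case the node follows the same sign twice, and otherwise it follows two independent signs. Hence $\sigma_s^{(m+1)}=1/(2-\sigma_s^{(m)})$, which gives

$$\sigma_s^{(m)}=1-\frac1{z_s+m-1}.\tag{12}$$

**Combining the three heights.** For $1<z_*<z_3$, let

$$\varphi(z)=\frac{(z-z_*)(z-3)(z+5+z_*)}{z(z+1)(z+2)}=1-\sum_{m=1}^3\frac{C_m}{z+m-1}.$$

The coefficients $C_m$ are non-zero, and they sum to one because $\varphi(z)=1-1/z+O(z^{-2})$. By (12), $\varphi_s:=\sum_mC_m\sigma_s^{(m)}$ equals $\varphi(z_{|s|})$.

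As $z_*\uparrow z_3$, the value $\varphi_3$ tends to zero from below, while $\varphi$ stays negative and bounded away from zero on $[z_5,z_2]$. Also $\varphi_1=(z_*-1)(6+z_*)/3<2/3$. By (11) we can thus fix $z_*$ and $0<\delta<\frac13$ so that

$$\varphi_0=1,\qquad0<\varphi_1<\tfrac23,\qquad\varphi_3=-\tfrac\delta2,\qquad\varphi_s<-\delta\quad(s=2\text{ or }s\ge4).\tag{13}$$

### 5.4 A root with negative response

**Lemma 3.** *There are a finite tree $B$ and $x>0$ such that $\overline{R(1,\frac12)}<\overline{R(0,\frac12)}$.*

*Proof.* Attach to $o$ a node $e$ by a link of magnitude $\delta$, and attach to $e$ a leaf $e'$ by a link of magnitude $\delta/2$. Attach to $o$ also $L$ sources of each height. For a source $a$ of height $m(a)$, choose the magnitude $w_a>0$ of its link to $o$ within $L^{-2}$ of $|C_{m(a)}|/L$, in such a way that $\delta$ and all the $w_a$ are rationally independent. Put

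$$x=\sum_a\operatorname{sgn}(C_{m(a)})\,w_a,$$

so that $x\to1$ as $L\to\infty$.

**Selection of the signs.** By rational independence, the tie $y=x$ requires that all sources are active, that $J_{oa}=\operatorname{sgn}(C_{m(a)})w_a$ for all $a$, and that $e$ is inactive. After the root has fired, $e$ is inactive exactly if $J_{oe}=+\delta$. For any other signs at the root, the parameter $p$ has no effect. We therefore condition on these signs, and all other signs remain uniform. By Appendix A we may take the sources to be ideal.

Write

$$u_s=n_o(2s),\qquad v_s=n_e(2s+1),\qquad Y_s=\sum_aJ_{oa}n_a(2s+1).$$

The transition from $u_s$ to $u_{s+1}$ uses the field $y=Y_s+\delta v_s$. If $u_s=1$, then $v_s=0$. If $u_s=0$ and $\rho$ is the sign of $J_{ee'}$, then averaging over the coins of $e'$ and $e$ gives

$$\operatorname{Prob}(v_s=1\mid\rho,\text{past})=\frac{2+\rho-v_{s-1}}4.\tag{14}$$

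**Changing one decision at a time.** Using common coins, let $u^{[k]}$ be the process that takes $p=0$ in the transitions $s\to s+1$ with $s<k$, and $p=1$ in those with $s\ge k$. By Appendix A, its value at step $0$ depends almost surely on a finite stretch of the past. Telescoping and stationarity then give

$$\mathbb E\big[R(1,\tfrac12)-R(0,\tfrac12)\big]=\lim_{n\to\infty}\mathbb E\big[u_0^{[-n]}-u_0^{[0]}\big]=\lim_{n\to\infty}\mathbb E\sum_{s=1}^n\big(u_s^{[0]}-u_s^{[1]}\big).\tag{15}$$

The processes $u^{[0]}$ and $u^{[1]}$ coincide unless all sources are active at time $1$. Condition on this event $\mathcal A$, which has positive probability. The sources remain independent, so $Y_0=x$, and for each fixed $s$ we have $Y_s\to\varphi_s$ in probability as $L\to\infty$.

Fix $S\ge6$. By (13), with conditional probability tending to one, both processes behave as follows. The input $Y_{-2}$ silences the root, and $Y_{-1}$ then activates it. The input $Y_0$ produces the tie. Next, $0<Y_1+\delta v_1<x$ gives $u_2=1-u_1$, and $Y_2$ silences the root again. Since $Y_3$ is close to $-\delta/2$, we have $u_4=v_3$. The later inputs keep the root silent up to step $S$.

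| step $s$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5,\dots,S$ |
|---|---|---|---|---|---|---|---|
| $u^{[0]}_s$ | 0 | 1 | 1 | 0 | 0 | $v_3^{[0]}$ | 0 |
| $u^{[1]}_s$ | 0 | 1 | 0 | 1 | 0 | $v_3^{[1]}$ | 0 |

The conditions on the $Y_s$ that guarantee this table involve only the sources, so (14) still applies. In the lower row $v_2=0$, and $v_3$ has mean $(2+\rho)/4$. In the upper row $v_1=0$, so $v_2$ has mean $(2+\rho)/4$ and $v_3$ has mean $\frac34\cdot(2+\rho)/4$. Averaging over $\rho$, the upper row minus the lower row has mean sum $-1/8$. The extra firing at step $1$ thus costs the firing at step $2$ and also part of the one at step $4$.

Appendix B shows that later times and exceptional events are negligible, uniformly in $n$, as $L\to\infty$ and then $S\to\infty$. Hence (15) is negative for large $L$. We fix such an $L$ and then a sufficiently large finite $M$. $\square$

Lemmas 2 and 3 prove Theorem 5.

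## 6. Summary and discussion

The observation of [5] has an exact counterpart in every symmetric or antisymmetric network with zero thresholds and zero total coupling. The total mean log-odds equals $\varepsilon\mathcal D$, where $\mathcal D$ measures how far the stationary state is from invariance under a discrete symmetry. In a finite network this symmetry is broken explicitly, by the row sums of $J$. For antisymmetric couplings, Eq. (6) ties the bias to the heterogeneity of node activations, although neither quantity is known in closed form.

The corresponding rule for probabilities holds under the assumptions of Theorems 2 and 3, but it does not follow from symmetry and unbiased signs alone. By taking many disjoint copies of either counterexample, one obtains large networks of bounded degree in which the reversed bias occurs with probability tending to one. These networks still obey (2). The total field weights each link by its strength, whereas $\langle P\rangle$ counts nodes and can be dominated by many weakly attached ones.

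The reversals we construct are very small, and they rely on tuned, unequal magnitudes. We have not determined whether the rule for $\overline{\langle P\rangle}$ holds on all graphs when all magnitudes are equal. Our proof of Theorem 1 also uses both parallel updates and thermal noise, and we do not know whether its antisymmetric part survives without them.

## Appendix A. The limit of ideal sources

Fix $L$ and the signs at the root selected in Sec. 5.4. We construct the stationary processes for all finite $M$, and the ideal process, from the same signs and coins.

**Sources.** We claim that, almost surely, the state of any given internal source node at any given time equals its ideal value for all large $M$.

At height one we have $0<Q<1$, so there is an earlier time $t'$ of the same parity with $\chi(t')=0$. The ideal state at $t'$ is zero, and (10) determines the later states. For large $M$, the first $M$ leaves include an inhibitory one. They also include the first leaf with coin $1$ at each of the finitely many times involved. The finite node then obeys (10) throughout this window, whatever its parent does.

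At greater heights, the first ideally active child has a finite index, and the claim follows by induction.

**The root.** For almost all signs, each ideal node is active with probability strictly between $0$ and $1$. At height one this probability is $Q/(1+Q)$. At greater heights, every child is the first active one with positive probability, and both coupling signs occur among the children.

Next, observe that

$$\xi_{e'}(2s)=\xi_e(2s+1)=0\quad\Longrightarrow\quad v_s=0.\tag{A.1}$$

Indeed, the root inhibits $e$. If $e'$ excites $e$, then $e$ inhibits $e'$, so $e'$ is inactive at time $2s$. In all cases the field on $e$ is non-positive.

Call $s$ a *reset* if these two coins vanish, $\xi_o(2s+2)=0$, and all ideal sources are inactive at time $2s+1$. At a reset, $(v_s,u_{s+1})=(0,0)$, regardless of the past and of $p$. Given the signs, resets have positive probability and are stationary functions of independent coins. By ergodicity they occur arbitrarily far in the past.

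Starting from the last reset defines the ideal processes, including the $u^{[k]}$. For large $M$ the finite sources agree with the ideal ones from that reset to the present, and so the roots agree as well. By bounded convergence, the mean of $R(p,\frac12)$ tends to its ideal value as $M\to\infty$.

## Appendix B. Uniform control of the response

Let $d_s=u_s^{[0]}-u_s^{[1]}$ for $s\ge1$, and condition on the entire history of the sources.

Suppose that $d_s=1$. The first copy has $v_s=0$, so it can fire at step $s+1$ only if $Y_s\ge x>0$. In that case the second copy fires too. Hence $d_{s+1}\le0$. In the same way, $d_s=-1$ implies $d_{s+1}\ge0$. Every run of non-zero values of $d_s$ therefore alternates in sign, and its partial sums have modulus at most one.

Suppose instead that $d_s=0$. The two coins in (A.1) are independent of everything that determines $d_1,\dots,d_s$, and both vanish with probability $1/4$. If they do, the two copies have the same $(u_s,v_s)$ and agree from then on.

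Let $\nu$ count the steps $s\ge1$ with $d_s=0$, up to and including the first one at which these coins vanish, if there is one. Then

$$\operatorname{Prob}(\nu>k)\le(3/4)^k,\qquad\sup_n\Big|\sum_{s=1}^nd_s\Big|\le\nu+1,$$

uniformly in $L$ and in the history of the sources.

When the table in Sec. 5.4 applies, $d_s=0$ for $5\le s\le S$. The copies have then merged by step $S$, except with probability at most $(3/4)^{S-5}$. Outside the exceptional events, $\sum_{s\le n}d_s=v_3^{[0]}-v_3^{[1]}$ for every $n\ge4$. The bound on $\nu$ and the Cauchy–Schwarz inequality control the contribution of the exceptional events. Letting $L\to\infty$ and then $S\to\infty$, we conclude that

$$\lim_{L\to\infty}\ \sup_{n\ge4}\ \Big|\,\mathbb E\Big[\sum_{s=1}^nd_s\ \Big|\ \mathcal A\Big]+\frac18\,\Big|=0 .$$
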